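# Vertex and Edge Theorems for Peak Effects in Uncertain Linear Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study families of scalar difference equations of order $n$ with real uncertain coefficients, assuming that every member of the family is asymptotically stable. The quantity of interest is the peak of the solution under worst-case unit initial conditions. First, we prove a vertex theorem for interval families. Up to a factor $O(\sqrt n\log^3 n)$, the largest peak in the family occurs at a vertex and the smallest one at the centre. The factor depends neither on the intervals nor on the distance to instability, and it is optimal apart from the logarithm. Second, for general polytopes the vertices give no bound, whereas the edges determine the largest peak up to a factor of exact order $n$. Third, if all roots of a convex family lie in the disc of radius $\rho<1$, then the peaks of any two members differ by at most the factor $\big(\frac{1+\rho}{1-\rho}\big)^4$. This is the best constant valid for all orders.

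## 1. Introduction

A solution of a stable difference equation can become very large before it decays. Polyak, Shcherbakov and Smirnov [1] began a systematic study of this *peak effect*. They computed the peak for equal roots and bounded it for real roots. Their formulas show that it can grow exponentially with the order, and that it is unbounded at a fixed order as the roots approach the unit circle. The same effect causes the nonmonotone convergence of the heavy ball method [2]. The last question raised in [1] is what happens when the coefficients are known only to lie in given intervals. That question is the subject of this paper.

For stability itself the answers are classical. In continuous time, Kharitonov's theorem [3] reduces an interval family to four vertices. In discrete time, even the stability of all vertices is insufficient [4], but the edges of a polytope suffice [5]. Frequency-domain performance has a similar theory, based on value sets [6].

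Much less is known about transients. Exact extremal results fail in the time domain: Bartlett, Tesi and Vicino [7] showed that vertices and segments do not suffice for step responses of interval plants. Upper bounds on discrete-time peaks can be obtained from linear matrix inequalities [8]. For a single matrix, Li and Zhou [9] recently determined how conservative such bounds are, and showed that mean-square averages locate the peak within the square root of the order. We know of no earlier theorem that bounds the peaks of an interval family by those of its vertices.

There is a reason to doubt that such a theorem exists. An interior member of a stable interval family can be arbitrarily close to instability while the vertices stay well damped. Its settling time and its response to bounded noise are then unrelated to those of the vertices.

Our main result, Theorem 2.1, shows that the peak behaves differently. In a stable interval family, the peak of any member is at most $C\sqrt n\log_2^3(2n)$ times that of the nearest vertex. Theorem 2.6 shows that a factor of order $\sqrt n$ is necessary, even with one uncertain coefficient. We do not close the logarithmic gap between the two bounds. Section 3 gives the corresponding answers for polytopes and for convex families with a prescribed root radius.

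Several tools are borrowed. The conformal map of a slit plane is the standard way to express a real gain margin [10]. Lemma 2.3 adapts an argument from the theory of Aleksandrov–Clark measures [11]. Lemma 2.5 is a truncated form of the argument of LeVeque–Trefethen and Spijker for the Kreiss matrix theorem [12, 13]. The upper bound in Theorem 3.1 combines that argument with the usual value-set reasoning [5, 6].

We use the following notation. The normalized arc length on the unit circle is $\sigma$, and $\|\cdot\|_p$ is the (quasi)norm of $L^p(\sigma)$. The Hardy space is $H^p$, and $P_\alpha$ is the Poisson kernel at the point $\alpha$. For $f=\sum_k f_kz^k$ we put
$$[f]_+=\sum_{k\ge0}f_kz^k,\qquad [f]_-=f-[f]_+,\qquad \|f\|_W=\sum_k|f_k|.$$
Also $t^+=\max\{t,0\}$ and $\ell=\log_2(2n)$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Peaks in interval families

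### 2.1. Formulation of the problem

Consider the equation
$$x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k=0,1,\dots;\quad a_j\in\mathbb R, \tag{1}$$
with initial values $x_{-n},\dots,x_{-1}$. We identify it with the polynomial
$$q(z)=1+a_1z+\dots+a_nz^n .$$
The equation is *stable* if $q$ has no zeros in $|z|\le1$. Its *peak* is
$$\eta(q)=\max\Big\{\sup_{k\ge-n}|x_k| \;:\; |x_{-n}|,\dots,|x_{-1}|\le1\Big\}.$$
Thus $\eta(q)\ge1$, and $\eta(q)$ equals the worst-case peak of [1] whenever a peak occurs. Each $x_k$ is a real linear form in the initial values, so allowing complex initial values does not change $\eta(q)$.

Put $\xi=\sum_{k=-n}^{-1}x_kz^k$ and $X=\sum_{k\ge0}x_kz^k$. Equation (1) becomes
$$[q(\xi+X)]_+=0,\qquad\text{that is,}\qquad X=-\frac{[q\xi]_+}{q}. \tag{2}$$
For the initial values $x_{-1-j}=w^j$ this gives
$$X(z)=-\frac{q(w)-q(z)}{(w-z)\,q(z)}. \tag{3}$$
If $|w|=1$, then $|X(z)|\le\eta(q)/(1-|z|)$. Hence, for $|z|<1=|w|$,
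$$\Big|\frac{q(w)}{q(z)}\Big|\le1+\eta(q)\frac{|w-z|}{1-|z|}\le\frac{3\eta(q)}{1-|z|}. \tag{4}$$

Let $q$ and $1/q$ act on bounded two-sided sequences by convolution, and let $\chi$ set the entries with $k\ge0$ to zero. The operator $q^{-1}\chi q$ keeps the entries with $k<0$ and continues them by (1). Therefore
$$\eta(q)=\|q^{-1}\chi q\|_{\infty\to\infty}\le\|q\|_W\,\|1/q\|_W . \tag{5}$$

An *interval family* consists of all equations with $\underline a_j\le a_j\le\overline a_j$, where some intervals may be single points. Its *centre* has every $a_j$ at the midpoint, and a *vertex* has every $a_j$ at an endpoint. A *nearest vertex* to a member is obtained by moving each coefficient to a nearer endpoint. A family is *stable* if all its members are. We want to estimate the largest and the smallest peak in a stable family.

### 2.2. The vertex theorem

**Theorem 2.1.** *There is an absolute constant $C$ such that $L_n=C\sqrt n\,\log_2^3(2n)$ has the following property. Let $q$ belong to a stable interval family of order $n$ with centre $q^\circ$, and let $q^{\rm v}$ be a nearest vertex to $q$. Then*
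$$L_n^{-1}\,\eta(q^\circ)\le\eta(q)\le L_n\,\eta(q^{\rm v}).$$

The second inequality follows from the first. Indeed, $q$ is the centre of a smaller interval family that has $q^{\rm v}$ as a vertex and is contained in the given one.

To prove the first inequality, we change notation. Until the end of Section 2.4, $q$ is the centre, $\delta_1,\dots,\delta_n$ are the half-lengths of the intervals, and $\Delta=\sum_j\delta_j$. We may assume $\Delta>0$. A real polynomial $c=\sum_{j=1}^nc_jz^j$ is *admissible* if $|c_j|\le\delta_j$ for all $j$. We fix an admissible $d$, put
$$q_1=q+d,\qquad M=\eta(q_1),$$
and prove that $\eta(q)\le C\sqrt n\,\ell^3M$.

Let $X$ and $X_1$ be the series (2) for $q$ and $q_1$ with the same $\xi$. Subtracting the two equations gives
$$q\,(X-X_1)=[d(\xi+X_1)]_+,\qquad X=\frac{q_1X_1+[d\xi]_+}{q}. \tag{6}$$
So $X$ is controlled by $X_1$ wherever $|q|\ge\Delta$. The difficulty lies in the set $|q|<\Delta$, where $q$ may have resonances that $q_1$ does not have.

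### 2.3. Auxiliary estimates

The first lemma contains everything we use about the interval structure.

**Lemma 2.2.** *(a) For each admissible $c$ there is a function $\omega$, analytic on the closed unit disc, such that*
$$|\omega|<1,\qquad \frac cq=\frac{2\omega}{1+\omega^2}.$$
*If $z^J$ divides $c$, then $|\omega(z)|\le|z|^J$. In particular, $\delta_j\le2$ for all $j$.*

*(b) Let $S\subset\{1,\dots,n\}$ have largest element at most $K$, let $\Delta_S=\sum_{j\in S}\delta_j$, and let $\theta\in\mathbb R$. There is an admissible $c$, containing only powers from $S$, such that $|c(z)|\ge\Delta_S/4$ whenever $|z|\le1$ and $|z-e^{i\theta}|\le1/(4K)$.*

*Proof.* (a) For $-1\le t\le1$, the polynomial $q+tc$ has no zeros in the closed disc. Hence $c/q$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The function $2\omega/(1+\omega^2)$ maps the open disc conformally onto the complement of these rays, and this defines $\omega$. The bound on $\omega$ is the Schwarz lemma. For $c=\delta_jz^j$, letting $z\to0$ gives $\delta_j\le2$.

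(b) We have $|\cos j\theta|+|\sin j\theta|\ge1$. Thus one of the choices $c_j=\delta_j\operatorname{sgn}\cos j\theta$ or $c_j=\delta_j\operatorname{sgn}\sin j\theta$, $j\in S$, gives $|c(e^{i\theta})|\ge\Delta_S/2$. It remains to use $|c'|\le K\Delta_S$ in the disc. ∎

We need two classical inequalities [11, 14]. For $1/2\le p<1$, $\psi\in L^1$ and $f\in H^p$,
$$\|[\psi]_+\|_p\le\frac{C}{1-p}\|\psi\|_1,\qquad |f(z)|\le\frac{\|f\|_p}{(1-|z|)^{1/p}}. \tag{7}$$
The first is Kolmogorov's inequality.

**Lemma 2.3.** *Let $b\in H^\infty$ with $\|b\|_\infty<1$. Let $g\in L^2$ and $u\in H^2$ satisfy $(1-b)g-u\in\overline{H^2}$. If $|\alpha|<1$, $|b(\alpha)|\le1/2$ and $1/2\le p<1$, then*
$$\Big(\int\Big|\frac u{1-b}\Big|^pP_\alpha\,d\sigma\Big)^{1/p}\le\frac C{1-p}\Big(\int(|u|^2+|g|^2)P_\alpha\,d\sigma\Big)^{1/2}.$$

*Proof.* The hypotheses are invariant under automorphisms of the disc, so we may take $\alpha=0$. Then $u=[(1-b)g]_++\gamma$, where $\gamma$ is a constant and $|\gamma|\le\|u\|_2+2\|g\|_2$. Put
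$$v=[(1-b)g]_-,\qquad s=\frac v{1-b}=g-\frac{u-\gamma}{1-b}.$$
Then $[s]_-=[g]_-$ and $[bs]_+=[s]_+$. Consequently,
$$\int(1-|b|^2)|s|^2\,d\sigma=\|s\|_2^2-\|bs\|_2^2\le\|[s]_-\|_2^2\le\|g\|_2^2 .$$
Now consider
$$\psi=\frac{1-|b|^2}{1-\bar b}\,s=s+\frac{\bar b}{1-\bar b}\,v .$$
The last term contains only negative powers, so $[\psi]_+=[s]_+$. Moreover,
$$\int\frac{1-|b|^2}{|1-b|^2}\,d\sigma=\operatorname{Re}\frac{1+b(0)}{1-b(0)}\le3,$$
and the Cauchy–Schwarz inequality gives $\|\psi\|_1\le\sqrt3\,\|g\|_2$.

The function $\Phi=1/(1-b)$ has positive real part and $|\Phi(0)|\le2$. Hence $\Phi=[\psi_0]_+$, where $\psi_0=2\operatorname{Re}\Phi-\overline{\Phi(0)}$ and $\|\psi_0\|_1\le6$. Altogether,
$$\frac u{1-b}=[\,g-\psi+\gamma\psi_0\,]_+ ,$$
and (7) completes the proof. ∎

The next lemma controls the solution over times of order $n$. From now on, $y_0=1/(24n)$.

**Lemma 2.4.** *If all coefficients of $\xi+X_1$ have modulus at most $M$, then*
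$$\int|X(r\zeta)|\,d\sigma(\zeta)\le C\sqrt n\,\ell^2M,\qquad 0\le r\le1-y_0/2 .$$

*Proof.* Put $T=\xi+X_1$ and $u=[dT]_+$, so that $X-X_1=u/q$ by (6). We first show that, for every $\xi$ and $1/2\le p<1$,
$$\|X-X_1\|_p\le\frac{C\ell}{1-p}\,\|T\|_2 . \tag{8}$$

Choose a power of two $J$ for which $S=\{j\le n: J\le j<2J\}$ has $\Delta_S\ge\Delta/\ell$. Divide the circle into $32J$ equal arcs, and let $I$ be one of them, with midpoint $e^{i\theta}$. Lemma 2.2 provides $c$ and $\omega$ such that $|c|\ge\Delta_S/4$ on $I$ and $|\omega(z)|\le|z|^J$. Put
$$b=-\omega^2,\qquad \alpha_I=\Big(1-\frac1{2J}\Big)e^{i\theta}.$$
Then $|b(\alpha_I)|\le1/e$ and $2\omega q=c(1-b)$.

By (2), $q_1T$ contains only negative powers, and so does $\bar bq_1T$. Therefore
$$u=[(d-\bar bq_1)T]_+=[(1-b)g]_+,\qquad\text{where}\quad g=\frac{(1-\bar b)d-\bar bq}{1-b}\,T .$$
Since $|bq|\le|c|\,|1-b|/2$, we have $|g|\le\frac32\Delta|T|$ on the whole circle. On $I$ we also have
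$$\frac1{|q|}=\frac{2|\omega|}{|c|\,|1-b|}\le\frac8{\Delta_S|1-b|},\qquad P_{\alpha_I}\ge J/C .$$
Lemma 2.3 now gives
$$\int_I\Big|\frac uq\Big|^p d\sigma\le\frac1{32J}\Big(\frac{C}{(1-p)\Delta_S}\Big)^p\Big(\int\big(|u|^2+\Delta^2|T|^2\big)P_{\alpha_I}\,d\sigma\Big)^{p/2}.$$
Sum over $I$. Use the concavity of $t^{p/2}$, the bound $\sum_IP_{\alpha_I}\le CJ$, and $\|u\|_2\le\Delta\|T\|_2$. This proves (8).

The substitution $z\mapsto Rz$ with $R=1-y_0/4$ turns our family into another stable interval family, with half-lengths $\delta_jR^j$. It preserves (2). Apply (8) to this family with $p=1-1/(2\ell)$. Since
$$\|T(R\,\cdot)\|_2^2\le M^2\sum_{k\ge-n}R^{2k}\le CnM^2,$$
the function $f(z)=X(Rz)$ satisfies $\|f\|_p\le C\sqrt n\,\ell^2M$.

Finally, $r/R\le1-y_0/4$. Writing $|f|=|f|^p|f|^{1-p}$ and using (7), we see that the mean of $|f|$ on the circle of radius $r/R$ is at most $(4/y_0)^{(1-p)/p}\|f\|_p\le C\|f\|_p$. ∎

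For later times we use the fact that $X$ is rational.

**Lemma 2.5.** *Let $f=\sum f_kz^k$ be a ratio of polynomials of degree at most $n$, analytic on the closed unit disc. For $k\ge1$, $0<r\le1$ and $\Lambda>0$,*
$$r^k|f_k|\le\frac{2n\Lambda}k+2\int\big(|f(r\zeta)|-\Lambda\big)^+d\sigma(\zeta).$$

*Proof.* Unless it is constant, $\operatorname{Re}f(re^{i\theta})$ takes each value at most $2n$ times. Its truncation to $[-\Lambda,\Lambda]$ therefore has total variation at most $4n\Lambda$. So the $k$th Fourier coefficient of the truncation has modulus at most $2n\Lambda/(\pi k)$. The truncation error is at most $(|f|-\Lambda)^+$. The same argument applies to the imaginary part. ∎

### 2.4. Proof of Theorem 2.1

Fix initial values of modulus at most one, and let $x_k$ be the solution for the centre $q$. For $k\le1/y_0$, Lemma 2.4 and Cauchy's formula give $|x_k|\le C\sqrt n\,\ell^2M$. For $k>1/y_0$ put
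$$y=1/k,\qquad\tau=M/\sqrt n,\qquad\Lambda=\tau/y .$$
By Lemma 2.5 with $r=1-y$, it suffices to prove that
$$\int_0^{2\pi}\big(|X((1-y)e^{i\theta})|-\Lambda\big)^+d\theta\le C\sqrt n\,\ell^3M . \tag{9}$$

*Step 1: a majorant with a slowly varying numerator.* Let $\xi_j$ be $z^{-j}\xi$ with all powers below $z^{-n}$ deleted. Each $\xi_j$ again represents initial values of modulus at most one, and $\xi_j=0$ for $j\ge n$. The polynomials $N_j=[q\xi_j]_+=[z^{-j}N_0]_+$ satisfy
$$N_j(z)-N_j(z')=(z-z')\sum_{l\ge1}z^{l-1}N_{j+l}(z').$$
Take the weights $w_0=1$ and $w_1=\dots=w_{n-1}=1/n$, and put $N=\sum_jw_j|N_j|$. In the closed disc,
$$N(z)\le(1+2n|z-z'|)\,N(z'),\qquad N(z)\le2n\|q\|_\infty . \tag{10}$$
The first bound follows from the identity above, and the second from $|N_j(z)|\le\sqrt n\,\|q\xi_j\|_2$.

Let $X^{(j)}$ and $X_1^{(j)}$ be the series (2) for $q$ and $q_1$ with initial values $\xi_j$. Define the subharmonic functions
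$$Y=\frac N{|q|}=\sum_jw_j|X^{(j)}|,\qquad Z=\sum_jw_j\Big(2|X_1^{(j)}|+\frac{|[d\xi_j]_+|}\Delta\Big).$$
We have $|X|\le Y$ everywhere. By (6), $Y\le Z$ wherever $|q|\ge\Delta$. All coefficients of $X_1^{(j)}$ and $[d\xi_j]_+/\Delta$ are bounded by $M$, so Parseval's identity gives
$$\int_0^{2\pi}Z\big((1-t)e^{i\theta}\big)^2d\theta\le\frac{CM^2}t,\qquad0<t\le1 . \tag{11}$$

Let $B=\{\theta:|q((1-y)e^{i\theta})|<\Delta\}$. Since $(Z-\Lambda)^+\le Z^2/\Lambda$, the complement of $B$ contributes at most $CM^2/\tau=C\sqrt nM$ to (9).

*Step 2: covering the set $B$.* For $\theta\in B$, let $y(\theta)$ be the largest $t\in[y,y_0]$ such that $|q((1-t)e^{i\theta})|\le\Delta$. Apply Vitali's covering lemma to the arcs with centres $\theta$ and half-lengths $y(\theta)$. We obtain finitely many disjoint arcs, with centres $\theta_\nu$ and half-lengths $y_\nu=y(\theta_\nu)$, whose fivefold enlargements $I_\nu$ cover $B$. Put
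$$z_\nu=(1-y_\nu)e^{i\theta_\nu},\qquad m_\nu=y_\nu Y(z_\nu).$$
The discs $D_\nu=\{|z-z_\nu|<y_\nu/2\}$ are disjoint. Also $|q(z_\nu)|\le\Delta$, with equality when $y_\nu<y_0$.

*Step 3: the contribution of one arc.* Let $z=(1-y)e^{i\theta}$ with $\theta\in I_\nu$. Both $|z-z_\nu|$ and $|z-e^{i\theta_\nu}|$ are at most $6y_\nu\le1/(4n)$. Apply Lemma 2.2 with $S=\{1,\dots,n\}$ and the angle $\theta_\nu$. The function
$$\Phi=\frac1{1+\omega^2}=1-\frac{\omega c}{2q}$$
has positive real part and satisfies
$$\frac1{|q(z)|}\le\frac{8|\Phi(z)|}\Delta,\qquad|\Phi(z_\nu)|\le\frac{2\Delta}{|q(z_\nu)|}. \tag{12}$$

Let $\varphi(z)=(z-z_\nu)/(1-\bar z_\nu z)$. The Herglotz representation of $\Phi\circ\varphi^{-1}$ yields a probability measure $\mu$ on the circle such that
$$|\Phi(z)|\le4|\Phi(z_\nu)|\int\frac{d\mu(\zeta)}{|\varphi(\zeta)-\varphi(z)|}
=4|\Phi(z_\nu)|\,\frac{|1-\bar z_\nu z|}{1-|z_\nu|^2}\int\frac{|\zeta-z_\nu|}{|\zeta-z|}\,d\mu(\zeta).$$
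The fraction in front of the last integral is at most $7$. If $\theta_\zeta$ is a point of $I_\nu$ nearest to $\arg\zeta$, then
$$\frac{|\zeta-z_\nu|}{|\zeta-z|}\le1+\frac{6y_\nu}{|\zeta-z|}\le\frac{Cy_\nu}{y+|\theta-\theta_\zeta|}.$$
Combining this with (10) and (12), we obtain an absolute constant $C_1$ such that
$$Y(z)\le C_1m_\nu\int\frac{d\mu(\zeta)}{y+|\theta-\theta_\zeta|}.$$
By Jensen's inequality,
$$\int_{I_\nu}\big(Y((1-y)e^{i\theta})-\Lambda\big)^+d\theta\le\int_{-\infty}^\infty\Big(\frac{C_1m_\nu}{y+|t|}-\Lambda\Big)^+dt\le2C_1m_\nu\Big(\log\frac{C_1m_\nu}\tau\Big)^+ . \tag{13}$$

*Step 4: the arcs with $y_\nu=y_0$.* Apply the sub-mean-value inequality on the disjoint discs $D_\nu$, and then Lemma 2.4 to each $X^{(j)}$. This gives
$$\sum_{y_\nu=y_0}m_\nu\le\frac C{y_0}\iint_{y_0/2\le1-|z|\le3y_0/2}Y\,dA\le C\sqrt n\,\ell^2M .$$
In particular, each logarithm in (13) is at most $C\ell$. These arcs contribute at most $C\sqrt n\,\ell^3M$.

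*Step 5: the arcs with $y_\nu<y_0$.* Only those with $C_1m_\nu>\tau$ contribute. We show that their lengths lie in a limited range.

Here $|q(z_\nu)|=\Delta$, so $|q_1(z_\nu)|\le2\Delta$. Inequality (4) for $q_1$ gives
$$y_\nu\le y^*:=\frac{6M\Delta}{\|q_1\|_\infty}.$$
Next, $\Delta\le2n$ by Lemma 2.2, and $\|q_1\|_\infty\ge1$. Hence $\|q\|_\infty\le3n\|q_1\|_\infty$, and (10) gives
$$m_\nu=\frac{y_\nu N(z_\nu)}\Delta\le36n^2M\,\frac{y_\nu}{y^*}.$$
Thus every contributing arc has $y^*/(Cn^{5/2})\le y_\nu\le y^*$.

For these arcs $Y(z_\nu)\le Z(z_\nu)$, and $Z^2$ is subharmonic. Summing over them and using (11), we get
$$\sum m_\nu^2\le C\sum\iint_{D_\nu}Z^2\,dA\le CM^2\int_{y^*/(Cn^{5/2})}^{3y^*/2}\frac{dt}t\le C\ell M^2 .$$
Since $(\log t)^+\le t$, estimate (13) bounds their contribution by $C\ell M^2/\tau=C\sqrt n\,\ell M$.

This proves (9) and the theorem. ∎

The initial condition $(0,\dots,0,1)$ is treated separately in [1]. Its peak $\eta_0(q)$ is the largest modulus of a Taylor coefficient of $1/q=1+zX$.

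*Theorem 2.1 also holds with $\eta_0$ in place of $\eta$.* To see this, take $\xi=z^{-1}$ and $M=\eta_0(q_1)$. Lemma 2.4 applies as stated. Repeat the proof for the function $1/q$ with $N=1$, $Y=1/|q|$ and $Z=2/|q_1|$. Only the range in Step 5 needs a different justification, and it follows from $\tau/C_1<m_\nu=y_\nu/\Delta\le y_\nu Z(z_\nu)\le2M$.

### 2.5. One uncertain coefficient: A lower bound

**Theorem 2.6.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $n\ge4$ there is a stable interval family of order $n$, with only $a_1$ uncertain, whose two vertices have peaks at most $C_0$ and whose centre has peak at least $c_0\sqrt n$.*

*Proof.* Appending a zero coefficient does not change the peak, so let $n=2m$. The polynomial
$$\beta(u)=\frac1m\Big(1+2\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)u^j\Big)$$
has nonnegative real part in the closed disc, by the positivity of the Fejér kernel. Also $\beta(1)=\|\beta\|_W=1$. For $0<\varepsilon\le1$ and $-1\le t\le1$ put
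$$p_t=(1+z^2)(2-z^2)+tz,\qquad q_t=\frac{p_t+\varepsilon(1-z^2)\beta(-z^2)}{2+\varepsilon/m}. \tag{14}$$
Then $q_t(0)=1$, and only $a_1$ depends on $t$.

To check stability, write
$$\frac{p_t}{1-z^2}=\frac{2+t}4\cdot\frac{1+z}{1-z}+\frac{2-t}4\cdot\frac{1-z}{1+z}+(1+z^2).$$
This has positive real part for $|z|\le1$, $z\ne\pm1,\pm i$. So neither $p_t$ nor $q_t$ vanishes there. At $z=\pm1$ and $z=\pm i$, the numerator of $q_t$ equals $2\pm t$ and $2\varepsilon\pm it$, respectively. Hence all $q_t$ are stable, and $p_{\pm1}$ have no zeros in the closed disc.

Fix $\varepsilon$, independently of $m$, so that $4\varepsilon\|1/p_{\pm1}\|_W\le1$. The Neumann series and (5) give $\eta(q_{\pm1})\le C_0$.

For $t=0$, take $w=i$ and $z=i\sqrt u$ with $u=1-m^{-1/2}$. The numerator in (14) equals $2\varepsilon$ at $w$. Since $\beta(u)\le2m^{-1/2}$, its value at $z$ satisfies
$$0<(1-u)(2+u)+\varepsilon(1+u)\beta(u)\le7m^{-1/2}.$$
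Here $|w-z|=1-|z|$, so (4) gives $\eta(q_0)\ge2\varepsilon\sqrt m/7-1$. Together with $\eta(q_0)\ge1$, this proves the theorem. ∎

Thus neither inequality of Theorem 2.1 holds with a factor $o(\sqrt n)$.

The same example shows that there is no vertex theorem for the bounded-noise autoregression considered in [1]. With zero initial values and noise bounded by one, the supremum of the response is $\|1/q\|_W$. Take $m=2$ in (14) and let $\varepsilon\to0$. This quantity stays bounded at the vertices, while at the centre it is at least $1/|q_0(i)|\ge1/\varepsilon$.

## 3. Two wider classes of families

### 3.1. Polytopes

Theorem 2.1 does not extend to other polytopes. For $0<\rho<1$, consider the stable segment
$$(1+\rho^2z^2)(1+t\rho z+\rho^2z^2),\qquad|t|\le1 .$$
At $\rho=1$, its endpoints have simple zeros on the circle and its midpoint has double zeros there. As $\rho\to1$, the peaks at the endpoints therefore stay bounded, while the peak at the midpoint tends to infinity. The edges of a polytope do suffice, at the price of a larger factor.

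**Theorem 3.1.** *(a) If $q$ belongs to a stable polytope of equations of order $n$ that is not a single point, then*
$$\eta(q)\le11n\max\{\eta(\tilde q):\tilde q\text{ lies on an edge}\}.$$

*(b) For every $n=4m\ge8$ there is a stable parallelogram of equations of order $n$ in which the peak at the centre exceeds $n/36$ times the largest peak on the edges.*

*Proof.* (a) Let $M$ be the maximum over the edges. Fix initial values of modulus at most one and a point $|z|<1$. By (2), $X(z)=U(q)/V(q)$, where $U$ and $V$ are complex-valued affine functions of the coefficients and $V\ne0$ on the polytope.

Let $\gamma$ be a value of $U/V$ of largest modulus. Choose an extreme point of the section $U-\gamma V=0$ of the polytope. It lies in the relative interior of a face on which $U-\gamma V$ is injective, so that face has dimension at most two. If the dimension were two, $U/V$ would have a nonsingular Jacobian at this point, contradicting the maximality of $|\gamma|$.

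So the point lies on an edge, and $|X(z)|\le M/(1-|z|)$ throughout the polytope. This gives $|x_0|\le M$. For $k\ge1$, Lemma 2.5 with $r=k/(k+1)$ and $\Lambda=(k+1)M$ gives $|x_k|\le4enM<11nM$.

(b) Let $s_1,\dots,s_m$ be the zeros of the Chebyshev polynomial of degree $m$. For $0<\varepsilon<1$ put $R(s)=\prod_j(s-\varepsilon s_j)$ and
$$q_t(z)=(2z)^{2m}R(s)\big(R(s)+t_1+t_2s\big),\qquad s=\tfrac12(z+z^{-1}).$$
Let $t=(t_1,t_2)$ range over a small square centred at the origin. All zeros of $q_t$ then lie on the unit circle. They form $2m$ separated pairs $\zeta,\zeta_t$, where $\zeta$ is fixed and $\zeta_0=\zeta$. Our family consists of the polynomials $q_t(\rho z)$, with $\rho<1$ close to one.

We first study $\rho=1$. By (3), the coefficients of $x_k$ as a linear form in the initial values are those of the polynomial
$$x_k(w)=\sum_{\text{zeros of }q_t}\operatorname{Res}_z\frac{q_t(w)-q_t(z)}{(w-z)\,q_t(z)\,z^{k+1}}.$$
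The two residues of a pair add up to a divided difference. It has the form
$$\frac{\zeta^{-k}-\zeta_t^{-k}}{\zeta-\zeta_t}\,\zeta\,v_{\zeta,t}(w)+O(1),$$
uniformly in $k$ and $t$, with the quotient read as a derivative when $\zeta_t=\zeta$. The polynomial $v_{\zeta,t}$ is continuous in $t$, and
$$v_\zeta:=v_{\zeta,0}=\frac{2q_0(w)}{(w-\zeta)\,\zeta^2q_0''(\zeta)}.$$
Take the square so small that $\|v_{\zeta,t}\|_W\le2\|v_\zeta\|_W$. The quotient has modulus at most $\min\{k,2/|\zeta-\zeta_t|\}$.

For $t\ne0$, the function $t_1+t_2s$ vanishes at no more than one zero of $R$. By compactness, on the boundary of the square all but two of the distances $|\zeta-\zeta_t|$ exceed a fixed positive number. Hence
$$\|x_k\|_W\le4k\max_\zeta\|v_\zeta\|_W+O(1)$$
on the boundary, whereas at the centre
$$x_k=-k\sum_\zeta\zeta^{-k}v_\zeta+O(1).$$

Replacing $z$ by $\rho z$ multiplies each coefficient of $x_k$ by a number between $\rho^{k+n}$ and $\rho^k$. The integers $k$ for which all $\zeta^k$ lie within a prescribed distance of $1$ have bounded gaps. We may therefore choose such a $k$ near $1/(1-\rho)$. As $\rho\to1$, the ratio of the peak at the centre to the largest peak on the edges thus has lower limit at least
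$$\frac{\|\sum_\zeta v_\zeta\|_W}{4\max_\zeta\|v_\zeta\|_W}. \tag{15}$$

Finally let $\varepsilon\to0$. The two points $\zeta$ that correspond to $s_j$ tend to $\pm i$, and $R'(\varepsilon s_j)^{-2}$ is proportional to $1-s_j^2$. After a common normalization, the two polynomials $v_\zeta$ tend to
$$(1-s_j^2)(w\pm i)(1+w^2)^{2m-1}.$$
Since $\sum_j(1-s_j^2)=m/2$, the limit of (15) is at least $m/8$, which exceeds $n/36$. ∎

### 3.2. Convex families with a prescribed root radius

If all characteristic roots of a convex family are kept away from the unit circle, any one member determines the peak up to a factor independent of the order.

**Theorem 3.2.** *Let $0<\rho<1$ and $\kappa=(1+\rho)/(1-\rho)$. Suppose that all characteristic roots of all members of a convex family lie in $|\lambda|\le\rho$. Then any two members satisfy*
$$\eta(q_2)\le\kappa^4\eta(q_1),\qquad\eta_0(q_2)\le\kappa^2\eta_0(q_1),\qquad\|1/q_2\|_W\le\kappa^2\|1/q_1\|_W .$$
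*For each $\rho$, no constant smaller than $\kappa^4$ is valid in the first inequality for all orders.*

*Proof.* No convex combination of $q_1$ and $q_2$ vanishes in $|z|<1/\rho$. Hence $G=q_1/q_2$ omits $(-\infty,0]$ in that disc. The functions $G^{\pm1/2}$ thus have positive real part there and equal $1$ at the origin. By Carathéodory's inequality, their $k$th coefficients have modulus at most $2\rho^k$ for $k\ge1$. Therefore $\|G^{\pm1}\|_W\le\kappa^2$. The three estimates follow from (5) and the identities
$$q_2^{-1}\chi q_2=G\,(q_1^{-1}\chi q_1)\,G^{-1},\qquad 1/q_2=G/q_1 .$$

For sharpness, consider
$$q^{(j)}=(1-\rho z)^{n-2j}(1+\rho z)^{2j},\qquad0\le j\le J=\Big\lfloor\frac n{2+2\kappa^2}\Big\rfloor .$$
Along the segment joining two consecutive polynomials, only a factor $1+t\rho z+\rho^2z^2$ with $|t|\le2$ varies. So each such segment satisfies the hypothesis.

Inequality (4) with $w=-1$ and $z=1-1/n$ gives
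$$\eta(q^{(0)})\ge\frac{e^{-\rho/(1-\rho)}}{3n}\,\kappa^n .$$
Since $n-2J\ge2J\kappa^2$, the function $|q^{(J)}(e^{i\theta})|$ is monotone in $\cos\theta$. The ratio of its maximum to its minimum is therefore $\kappa^{n-4J}$. For $f=(q^{(J)})^{\pm1}$ we have $\|f\|_W\le\|f\|_\infty+2\|f'\|_\infty$, and $|f'/f|\le n/(1-\rho)$ on the circle. Thus (5) gives
$$\eta(q^{(J)})\le\Big(1+\frac{2n}{1-\rho}\Big)^2\kappa^{n-4J}.$$
At least one ratio $\eta(q^{(j)})/\eta(q^{(j+1)})$ is consequently at least $\kappa^4(C_\rho n^3)^{-1/J}$, where $C_\rho$ depends only on $\rho$. This bound tends to $\kappa^4$ as $n\to\infty$. ∎

## 4. Conclusions and future research

Once a family is known to be stable, its peaks can be estimated from a small part of it. For interval families, the vertices give the largest peak and the centre gives the smallest, and the best factor has order between $\sqrt n$ and $\sqrt n\log^3n$. For polytopes, the edges give the largest peak, and the best factor has order $n$. For convex families with root radius at most $\rho$, one member suffices, with the sharp factor $\big(\frac{1+\rho}{1-\rho}\big)^4$.

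Three questions remain open.

First, we do not know whether a logarithmic factor is needed in Theorem 2.1.

Second, an interval family may have $2^n$ vertices. It would be useful to know whether a comparable estimate can be obtained from polynomially many of them, found efficiently.

Third, the proof of Theorem 2.1 relies on all uncertain parameters entering through one scalar loop. Vector equations with interval matrix coefficients appear to need a different argument.

## References

[1] B. T. Polyak, P. S. Shcherbakov and G. Smirnov, *Peak effects in stable linear difference equations*, arXiv:1803.00808 (2018).

[2] M. Danilova, A. Kulakova and B. Polyak, *Non-monotone behavior of the heavy ball method*, arXiv:1811.00658 (2018).

[3] V. L. Kharitonov, *Asymptotic stability of an equilibrium position of a family of systems of linear differential equations*, Differ. Uravn. 14 (1978), 2086–2088.

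[4] N. K. Bose and E. Zeheb, *Kharitonov's theorem and stability test of multidimensional digital filters*, IEE Proc. G 133 (1986), 187–190.

[5] A. C. Bartlett, C. V. Hollot and L. Huang, *Root locations of an entire polytope of polynomials: It suffices to check the edges*, Math. Control Signals Systems 1 (1988), 61–71.

[6] S. P. Bhattacharyya, H. Chapellat and L. H. Keel, *Robust Control: The Parametric Approach*, Prentice Hall, 1995.

[7] A. C. Bartlett, A. Tesi and A. Vicino, *Vertices and segments of interval plants are not sufficient for step response analyses*, Systems Control Lett. 19 (1992).

[8] U. M. Ahiyevich, S. E. Parsegov and P. S. Shcherbakov, *Upper bounds on peaks in discrete-time linear systems*, Autom. Remote Control 79 (2018), 1976–1988.

[9] X. Li and B. Zhou, *Sharp similarity bounds for transient peaks of matrix powers and exponentials*, arXiv:2612.44172.

[10] P. P. Khargonekar and A. Tannenbaum, *Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty*, IEEE Trans. Automat. Control 30 (1985), 1005–1013.

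[11] J. A. Cima, A. L. Matheson and W. T. Ross, *The Cauchy Transform*, American Mathematical Society, 2006.

[12] R. J. LeVeque and L. N. Trefethen, *On the resolvent condition in the Kreiss matrix theorem*, BIT 24 (1984), 584–591.

[13] M. N. Spijker, *On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem*, BIT 31 (1991), 551–555.

[14] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.
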